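# An Elementary Approach to Functional Limit Theorems for MCMC Empirical Bayes Inference and Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a Bayesian model whose prior is indexed by a hyperparameter $h$ in a compact convex set. By reweighting one Markov chain, one can estimate the marginal likelihood (up to a constant) and any posterior expectation for all $h$ at once. Doss and Park (2018) used empirical process theory to prove uniform strong consistency and functional central limit theorems for these estimates. We prove their theorem without entropy integrals, chaining, symmetrization or exponential inequalities. The expected maximum of a sum of independent centered Lipschitz functions does not decrease when the summands are replaced by suitable random linear functions. Applied once to increments, this fact gives tightness. The measurability hypotheses of the original theorem become unnecessary. We also recover the asymptotic normality of the estimated empirical Bayes hyperparameter, and correct one term in the limiting covariance.

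## 1 Introduction

The problem behind this paper is easy to state. We have iid random functions $X_1,X_2,\ldots$ on a compact convex set $\mathcal H\subset\mathbb R^k$. They are continuously differentiable, and only second moments are assumed. We want a strong law of large numbers (SLLN) and a central limit theorem (CLT) for their average in the supremum norm.

In Bayesian computation the problem takes the following form. Let $\{\nu_h,\ h\in\mathcal H\}$ be prior densities for a parameter $\theta$. Under the prior $\nu_h$, let $m_y(h)$ be the marginal likelihood of the data and $I_g(h)$ the posterior mean of $g(\theta)$. Fix $h_1\in\mathcal H$, let $P$ be the posterior under $\nu_{h_1}$, and put $f_h=\nu_h/\nu_{h_1}$. With the notation $P(\phi)=\int\phi\,dP$, Bayes' formula gives

$$
B(h):=P(f_h)=\frac{m_y(h)}{m_y(h_1)},\qquad I_g(h)=\frac{P(gf_h)}{P(f_h)}. \tag{1.1}
$$

A Markov chain $\theta_1,\theta_2,\ldots$ with invariant distribution $P$ therefore yields the estimates

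$$
B_n(h)=\frac1n\sum_{i=1}^n f_h(\theta_i),\qquad
\hat I_g(h)=\frac{\sum_{i=1}^n g(\theta_i)f_h(\theta_i)}{\sum_{i=1}^n f_h(\theta_i)}.
$$

Empirical Bayes inference uses the maximizer of $B_n$, and sensitivity analysis uses the whole graph of $\hat I_g$. The main theorem of Doss and Park (2018, Theorem 6) gives uniform strong consistency of both estimates and a functional CLT for $\hat I_g$. Like Levental (1988), they cut the chain at regeneration times, which leads to the iid problem above. (For uniform convergence of a related estimator built from several posteriors, see Papaspiliopoulos, Stumpf-Fétizon and Weare, 2026.)

The hard step is tightness. Doss and Park bound covering numbers using Pakes and Pollard (1989) and Nolan and Pollard (1987), and then invoke the Pollard–Koltchinskii theorem. A quicker route is to quote the CLT of Jain and Marcus (1975), or the bracketing CLT as in van der Vaart (1998, Example 19.7). This remains the usual practice; see, for instance, Aronna, Machado and Sierra Fonseca (2026, Section 8). However, the standard proofs of all these theorems combine symmetrization or truncation, an exponential inequality, and chaining.

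We replace that machinery by two observations.

1. Inside an expected maximum, a centered $L$-Lipschitz random function can be exchanged for a random linear function with slope of order $L$. A sum of linear functions is linear, so its maximum is bounded by Cauchy–Schwarz.
2. If $X$ is continuously differentiable, then $X(h+\delta v)-X(h)$, as a function of the pair $(h,v)$, has a Lipschitz constant that tends to $0$ with $\delta$.

Together they bound the expected modulus of continuity, uniformly in the sample size. Beyond textbook probability, the proof quotes only a moment bound for a single function of the chain, stated as (2.3) below. Doss and Park quote the same bound, and it involves no uniformity in $h$.

Section 2 contains the statements. Lemma 1 is the comparison with linear functions, and Theorem 1 solves the iid problem. Theorem 2 is the result of Doss and Park on the maximizer of $B_n$, and Theorem 3 is their main theorem. Section 3 has two examples that settle details of its formulation. Proofs are in the Appendix; the proof of Theorem 3 does not depend on Theorem 2 or on Section 3.

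## 2 Convergence of the Estimates as Processes and of the Empirical Argmax

Section 2.1 treats iid random functions and the passage to Markov chains. Sections 2.2 and 2.3 apply the results to $\arg\max_h B_n(h)$ and to $\hat I_g$.

### 2.1 Uniform and Weak Convergence of Averages

We write $\|\cdot\|$ for the Euclidean norm and $C(\mathcal H)$ for the continuous real functions on $\mathcal H$ with the supremum norm. For a function $x$ on $\mathcal H$ with scalar, vector or matrix values, let

$$
\|x\|_\infty=\sup_h\|x(h)\|,\qquad w(x,\delta)=\sup_{\|h-h'\|\le\delta}\|x(h)-x(h')\|.
$$

Gradients are with respect to $h$. If $\mathcal H$ has empty interior, they are taken within its affine hull. Every random supremum below is that of an almost surely continuous function. It can thus be computed over a countable set, and is measurable.

#### The IID Case

**Lemma 1.** *Let $D$ be a nonempty compact subset of $\{t\in\mathbb R^q:\|t\|\le\rho\}$. Let $(V_r,L_r)$, $r=1,\ldots,R$, be iid pairs, where $V_r$ is a real random function on $D$, $L_r\ge0$ and $E(L_1^2)<\infty$. Suppose that*

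$$
E(V_r(t))=0\quad\text{and}\quad |V_r(t)-V_r(u)|\le L_r\|t-u\|\qquad\text{for all }t,u\in D.
$$

*Then*

$$
E\Big(\max_{t\in D}R^{-1/2}\sum_{r=1}^R V_r(t)\Big)\le\rho\,\big[2\pi q\,E(L_1^2)\big]^{1/2}.
$$

**Theorem 1.** *Let $X_1,X_2,\ldots$ be iid random continuous functions from $\mathcal H$ to $\mathbb R^d$. Put $\bar X=R^{-1}\sum_{r=1}^RX_r$ and $\mu(h)=E(X_1(h))$.*

1. *If $E\|X_1\|_\infty<\infty$, then $\mu$ is continuous and $\|\bar X-\mu\|_\infty\to0$ almost surely.*
2. *Suppose that $X_1$ is almost surely continuously differentiable, that $E\|\nabla X_1\|_\infty^2<\infty$, and that $E\|X_1(h)\|^2<\infty$ for some $h$. Then $E\|X_1\|_\infty^2<\infty$, and $Z_R=R^{1/2}(\bar X-\mu)$ converges in distribution in $C(\mathcal H)^d$ to a mean $0$ Gaussian process with the covariance function of $X_1$.*

**Remark 1.** The closest earlier work is the vector contraction inequality of Maurer (2016). It extends the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12) by the method of Meir and Zhang (2003). The statement of Lemma 1 follows from Maurer's inequality and symmetrization, and the idea of exchanging one summand at a time comes from those works. Our proof shortens the exchange and avoids symmetrization by anchoring each summand at a maximizer of the sum of the others. We have not found this shortcut elsewhere, nor the application to rescaled increments that turns the lemma into a CLT. Theorem 1 itself is known, and our proof of its first part is the classical one (cf. Jennrich, 1969).

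**Remark 2.** The Jain–Marcus theorem needs only Lipschitz paths, whereas our argument uses continuity of the gradient, which Doss and Park assume. Other routes to Part 2 cost more. Kolmogorov's tightness criterion requires moments of order greater than $k$, so second moments suffice only when $k=1$. A Sobolev embedding can be combined with the CLT in Banach spaces of type 2 (Hoffmann-Jørgensen and Pisier, 1976; see also Zinn, 1977), but this needs both the embedding theorem and the type 2 inequality for $L^p$.

Nishiyama (2026) announces an extension of the Jain–Marcus theorem without chaining. We do not rely on it: Theorem 1.12(i) in the version of August 5, 2026 fails for one observation of a long vector of independent standard normal variables.

#### The Markov Chain Case

From now on, $\theta_1,\theta_2,\ldots$ is a Harris ergodic chain with invariant distribution $P$. It has regeneration times $1=\tau_0<\tau_1<\cdots$, which cut it into iid tours of lengths $N_r=\tau_r-\tau_{r-1}$, with $E(N_1)<\infty$. Define random functions $S_r$ and $T_r$ on $\mathcal H$ by

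$$
S_r^{(h)}=\sum_{i=\tau_{r-1}}^{\tau_r-1}f_h(\theta_i),\qquad
T_r^{(h)}=\sum_{i=\tau_{r-1}}^{\tau_r-1}g(\theta_i)f_h(\theta_i).
$$

As in Doss and Park (2018), the chain is run for $R$ tours, so that $n=N_1+\cdots+N_R$, and limits are taken as $R\to\infty$. With bars denoting averages over tours,

$$
B_n=\bar S/\bar N,\qquad \hat I_g=\bar T/\bar S. \tag{2.1}
$$

For every $P$-integrable $\phi$,

$$
E\Big(\sum_{i=1}^{N_1}\phi(\theta_i)\Big)=E(N_1)\,P(\phi). \tag{2.2}
$$

For bounded $\phi$, this follows by computing $\lim n^{-1}\sum_{i\le n}\phi(\theta_i)$ in two ways: by the ergodic theorem, and by the SLLN for tours. Monotone convergence and linearity give the general case. In particular, the chain almost surely avoids any given $P$-null set. Hence $S_r$ is almost surely continuous, or continuously differentiable, whenever $h\mapsto f_h(\theta)$ is so for $P$-almost all $\theta$. The same holds for $T_r$ and $gf_h$.

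**Minorization and Second Moments.** Let $K$ be the transition function. The standard construction of regeneration times (Mykland, Tierney and Yu, 1995) starts from a minorization $K(\theta,\cdot)\ge s(\theta)Q(\cdot)$, where $Q$ is a probability measure, $0\le s\le1$ and $P(s)>0$. The chain starts from $Q$, and from state $\theta$ it begins a new tour, with a draw from $Q$, with probability $s(\theta)$. Consider the following condition.

**A1** The chain is geometrically ergodic: $\sup_A|K^j(\theta,A)-P(A)|\le M(\theta)c^j$ for all $j$ and $\theta$, with $M$ finite and $c<1$.

For regeneration times constructed in this way, Theorem 2 of Hobert et al. (2002) states that under A1,

$$
P(|\phi|^{2+\epsilon})<\infty\ \text{ for some }\epsilon>0
\quad\Longrightarrow\quad
E\Big[\Big(\sum_{i=1}^{N_1}\phi(\theta_i)\Big)^2\Big]<\infty. \tag{2.3}
$$

Whenever A1 is assumed, we take the regeneration times to be of this kind, as Doss and Park do when they apply (2.3). Remark 4 covers all other regeneration sequences.

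### 2.2 Consistency and Asymptotic Normality of $\arg\max_h B_n(h)$

In this subsection the $f_h$ may be any $P$-integrable functions, and $B(h)=P(f_h)$. The standing assumptions are those of Doss and Park. Each $f_h(\theta)$ is twice continuously differentiable in $h$, with $\nabla B(h)=P(\nabla f_h)$ and $\nabla^2B(h)=P(\nabla^2f_h)$. The functions $B$ and $B_n$ have unique maximizers $h_0$ and $h_n$. Finally, $h_0$ is an interior point of $\mathcal H$; this is implicit in their use of $\nabla B_n(h_n)=0$.

Let $J=\nabla^2B$, $J_n=\nabla^2B_n$ and $W_r(h)=\nabla S_r^{(h)}-N_r\nabla B_n(h)$. Define

$$
\tau^2(h_0)=\frac{E\big[\nabla S_1^{(h_0)}(\nabla S_1^{(h_0)})^\top\big]}{[E(N_1)]^2},\qquad
\tau_n^2(h)=\frac1{R\bar N^2}\sum_{r=1}^RW_r(h)W_r(h)^\top.
$$

We keep the original labels for the conditions. Condition A6 of Doss and Park is not needed.

**A2** For each $h$, $P(\|\nabla f_h\|^{2+\epsilon})<\infty$ for some $\epsilon>0$.

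**A3** $J$ is continuous and $J(h_0)$ is invertible.

**A4** $E\|S_1\|_\infty<\infty$.

**A5** $E\|\nabla^2S_1\|_\infty<\infty$.

**A7** $E\|\nabla S_1\|_\infty^2<\infty$.

**Theorem 2** (Doss and Park, 2018, Theorem 4). *Let $v^2=J(h_0)^{-1}\tau^2(h_0)J(h_0)^{-1}$.*

1. *Under A1–A5, $h_n\to h_0$ almost surely, and*
$$
R^{1/2}(h_n-h_0)\xrightarrow{d}\mathcal N(0,v^2),\qquad n^{1/2}(h_n-h_0)\xrightarrow{d}\mathcal N\big(0,E(N_1)v^2\big).
$$
2. *If A7 also holds, then almost surely $J_n(h_n)$ is eventually invertible and $J_n(h_n)^{-1}\tau_n^2(h_n)J_n(h_n)^{-1}\to v^2$.*

### 2.3 Convergence of the Estimated Posterior Expectations

From the Bayesian setting we use only that $f_h\ge0$, that $0<P(f_h)<\infty$ and $P(|gf_h|)<\infty$, and the formula for $I_g$ in (1.1). On the event that $\bar S$ vanishes somewhere, set $\hat I_g\equiv0$. The proof shows that almost surely this happens for only finitely many $R$.

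Let $\mathscr F=\{S_1^{(h)}:h\in\mathcal H\}$ and $\mathscr G=\{T_1^{(h)}:h\in\mathcal H\}$, regarded as classes of functions of a tour. Such a class is *Donsker* if the empirical process of the tours, indexed by the class, converges weakly in the supremum norm to a tight mean $0$ Gaussian process. The paths of the limit are required to be uniformly continuous for the standard deviation semimetric. The moment conditions are as follows.

**B1** For each $h$, $P(f_h^{2+\epsilon})<\infty$ for some $\epsilon>0$.

**B2** For each $h$, $P(|gf_h|^{2+\epsilon})<\infty$ for some $\epsilon>0$.

**Theorem 3** (Doss and Park, 2018, Theorem 6).

1. (a) *If $f_h(\theta)$ is continuous in $h$ for $P$-almost all $\theta$ and $E\|S_1\|_\infty<\infty$, then $\|B_n-B\|_\infty\to0$ almost surely.*

   (b) *If $g(\theta)f_h(\theta)$ is continuous in $h$ for $P$-almost all $\theta$ and $E\|T_1\|_\infty<\infty$, then almost surely*
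   $$
   \sup_h\Big|\frac1n\sum_{i=1}^ng(\theta_i)f_h(\theta_i)-P(gf_h)\Big|\to0.
   $$

2. *Under the hypotheses of 1(a) and 1(b), $\|\hat I_g-I_g\|_\infty\to0$ almost surely.*

3. (a) *Assume A1 and B1. If $f_h(\theta)$ is continuously differentiable in $h$ for $P$-almost all $\theta$ and $E\|\nabla S_1\|_\infty^2<\infty$, then $\mathscr F$ is Donsker.*

   (b) *Assume A1 and B2. If $g(\theta)f_h(\theta)$ is continuously differentiable in $h$ for $P$-almost all $\theta$ and $E\|\nabla T_1\|_\infty^2<\infty$, then $\mathscr G$ is Donsker.*

4. *Under the hypotheses of 3(a) and 3(b),*
   $$
   R^{1/2}(\hat I_g-I_g)\xrightarrow{d}\mathbb I_g^*,\qquad
   n^{1/2}(\hat I_g-I_g)\xrightarrow{d}[E(N_1)]^{1/2}\,\mathbb I_g^*\qquad\text{in }C(\mathcal H).
   $$
   *Here $\mathbb I_g^*$ is a mean $0$ Gaussian process and, with $U^{(h)}=T_1^{(h)}-I_g(h)S_1^{(h)}$,*
   $$
   \operatorname{Cov}\big(\mathbb I_g^*(h'),\mathbb I_g^*(h'')\big)=\frac{E\big(U^{(h')}U^{(h'')}\big)}{E\big(S_1^{(h')}\big)\,E\big(S_1^{(h'')}\big)}. \tag{2.4}
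   $$

**Remark 3.** We have dropped the measurability hypotheses of the original statement, and the differentiability hypothesis of its Part 2. Formula (2.4) corrects a cross term (Section 3.1). The proof of 1(a) does not use the sign of $f_h$, so it also gives Theorem 3 of Doss and Park. Their Theorem 5, for iid sampling, follows from the same proof with $N_r\equiv1$; there the second moments are assumed and (2.3) is not needed.

**Remark 4.** For regeneration times that do not come from a minorization, A1 does not force $E(N_1^2)<\infty$. For example, one may cut an iid sequence at the epochs of an independent heavy-tailed renewal process. Part 3(a) is then false, since $\mathscr F$ contains $S_1^{(h_1)}=N_1$. This is the only obstruction. The last section of the Appendix shows that Part 3 holds for every regeneration sequence with $E(N_1^2)<\infty$, and that Part 4 and Theorem 2 need only $E(N_1)<\infty$.

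## 3 Illustrations

The first example checks formula (2.4). The second shows why the chain is stopped at the end of a tour. In both, the likelihood is constant, so priors and posteriors coincide.

### 3.1 The Limiting Covariance for a Two-State Chain

Expanding the numerator of (2.4) produces the term $-I_g(h'')E(T_1^{(h')}S_1^{(h'')})$. The arXiv version of Doss and Park (2018) has $-I_g(h'')E(S_1^{(h')}T_1^{(h'')})$ in its place. The two agree when $h'=h''$ or when all tours have length one, but not in general.

Let $\theta\in\{0,1\}$, $\nu_h(1)=h\in[1/4,3/4]$, $h_1=1/2$ and $g(\theta)=1-\theta$. Start at $0$, let later states be iid uniform, and begin a new tour at each visit to $0$. This is the minorization with $s\equiv1/2$ and $Q$ the point mass at $0$. Then $N_1$ is geometric with mean $2$ and variance $2$, $I_g(h)=1-h$, and

$$
S_1^{(h)}=2(1-h)+2h(N_1-1),\qquad T_1^{(h)}=2(1-h),\qquad U^{(h)}=2h(1-h)(2-N_1).
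$$

Thus (2.4) equals $2h'(1-h')h''(1-h'')$. The other expression exceeds this by $(1-h'')(h''-h')$. At the points $1/2$ and $3/4$ the covariance is $3/32$, while the other expression gives $5/32$ or $-1/32$, depending on their order.

### 3.2 Stopping in the Middle of a Tour

Since $f_h\ge0$, a sum that ends inside a tour lies between two sums over complete tours. Hence Part 1(a) of Theorem 3 also holds as $n$ runs through all integers. So do Parts 1(b) and 2 if $G=\sup_h|gf_h|$ is $P$-integrable. Indeed, the unfinished tour contributes at most the sum of $G$ over that tour, which is $o(R)$ almost surely by (2.2) and the SLLN. Without some such extra condition, the extension is false.

Let $\kappa_1,\kappa_2,\ldots$ be iid with $\Pr(\kappa_r=j)\propto(1+j)^{-3}$ for $j\ge0$. Let the $r$th tour be $(\kappa_r,-\kappa_r)$ if $\kappa_r>0$, and $(0)$ otherwise. This defines a Harris ergodic chain on $\mathbb Z$ with $P(\{\theta\})\propto(1+|\theta|)^{-3}$.

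Choose smooth functions $b_j:[0,1]\to[0,1]$, $j\ge1$, with disjoint supports, $b_j(0)=0$, $\max b_j=1$ and $\|b_j'\|_\infty=O(j^{3/2})$. Put $b_0=0$, $h_1=0$, $g(\theta)=\theta$ and

$$
f_h(\theta)=\big[1+|\theta|\,b_{|\theta|}(h)\big]/c(h),
$$

where $c(h)$ is chosen so that $P(f_h)=1$. Because the supports are disjoint, each $gf_h$ is integrable and $c$ is continuously differentiable, with $c\ge1$. Also $\|S_1\|_\infty\le2(1+\kappa_1)$ and $T_1\equiv0$, so the hypotheses of Parts 1 and 2 hold.

At the first step of the $r$th tour, however, $n\le2r$ and $\sup_h\sum_{i\le n}g(\theta_i)f_h(\theta_i)\ge\kappa_r^2/\|c\|_\infty$. Since $E(\kappa_1^2)=\infty$, the Borel–Cantelli lemma gives $\limsup\kappa_r^2/r=\infty$ almost surely. So the conclusions of 1(b) and 2 fail along these times.

## APPENDIX

### Proof of Lemma 1

Let $\xi_1,\ldots,\xi_R$ be independent random vectors in $\mathbb R^q$ with iid $\mathcal N(0,2\pi)$ coordinates, independent of the pairs $(V_r,L_r)$. The variance is chosen so that

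$$
E\max\{\xi_r^\top t,\ \xi_r^\top u\}=\tfrac12E|\xi_r^\top(t-u)|=\|t-u\|.
$$

Let $a$ be a nonrandom continuous function on $D$, with maximizer $t_0$. Write $E_\xi$ for expectation over $\xi_r$ alone. For every $t\in D$,

$$
\begin{aligned}
a(t)+V_r(t)-V_r(t_0)&\le a(t)+L_r\|t-t_0\|\\
&=E_\xi\max\{a(t)+L_r\xi_r^\top t,\ \ a(t)+L_r\xi_r^\top t_0\}\\
&\le E_\xi\max_{u\in D}\{a(u)+L_r\xi_r^\top u\},
\end{aligned}
$$

where the last step uses $a(t)\le a(t_0)$. Maximize over $t$ and take expectations. Since $E(V_r(t_0))=0$,

$$
E\max_t\{a(t)+V_r(t)\}\le E\max_t\{a(t)+L_r\xi_r^\top t\}. \tag{A.1}
$$

All maxima here and below are integrable, because $\max_t|V_r(t)|\le|V_r(t_0)|+2\rho L_r$.

By Fubini's theorem, (A.1) also holds for the random function $a(t)=\sum_{j<r}L_j\xi_j^\top t+\sum_{j>r}V_j(t)$, which is independent of $(V_r,L_r,\xi_r)$. Using this for $r=1,\ldots,R$ in turn gives

$$
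E\max_t\sum_rV_r(t)\le E\max_t\Big(\sum_rL_r\xi_r\Big)^{\!\top}t
\le\rho\Big(E\Big\|\sum_rL_r\xi_r\Big\|^2\Big)^{1/2}
=\rho\big[2\pi qR\,E(L_1^2)\big]^{1/2}.\qquad\square
$$

### Proof of Theorem 1

*Proof of Part 1.* By dominated convergence, $\eta(\delta):=E\,w(X_1,\delta)\to0$ as $\delta\to0$. Since $w(\mu,\delta)\le\eta(\delta)$, the function $\mu$ is continuous. Let $F\subset\mathcal H$ be a finite set that comes within $\delta$ of every point of $\mathcal H$. Then

$$
\|\bar X-\mu\|_\infty\le\max_{h\in F}\|\bar X(h)-\mu(h)\|+\frac1R\sum_{r=1}^Rw(X_r,\delta)+\eta(\delta).
$$

By the SLLN, the right side tends to $2\eta(\delta)$ almost surely. Now let $\delta\to0$ along a sequence.

*Proof of Part 2.* The bound $\|X_1\|_\infty\le\|X_1(h)\|+\operatorname{diam}(\mathcal H)\|\nabla X_1\|_\infty$ gives $E\|X_1\|_\infty^2<\infty$. The multivariate CLT then gives convergence of the finite-dimensional distributions of $Z_R$. By the theorems of Arzelà–Ascoli and Prokhorov (Kallenberg, 2002, Chapter 16), convergence in $C(\mathcal H)^d$ follows once we show

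$$
\sup_RE\,w(Z_R,\delta)\to0\qquad\text{as }\delta\to0. \tag{A.2}
$$

This can be checked one coordinate at a time, so let $d=1$. For $0<\delta\le1$, put

$$
D=\{(h,v):\ h\in\mathcal H,\ h+\delta v\in\mathcal H,\ \|v\|\le1\},\qquad
\Delta_r(h,v)=X_r(h+\delta v)-X_r(h).
$$

The set $D\subset\mathbb R^{2k}$ is compact and convex. Its points have norm at most $\rho=1+\max_{h\in\mathcal H}\|h\|$, which does not depend on $\delta$. The gradients of $\Delta_r$ in $h$ and in $v$ are $\nabla X_r(h+\delta v)-\nabla X_r(h)$ and $\delta\nabla X_r(h+\delta v)$. By the mean value theorem on segments of $D$, the function $\Delta_r$ is therefore Lipschitz with constant

$$
\ell_r(\delta)=w(\nabla X_r,\delta)+\delta\|\nabla X_r\|_\infty.
$$

Apply Lemma 1 with $V_r=\Delta_r-E(\Delta_r)$ and $L_r=\ell_r(\delta)+E(\ell_r(\delta))$, noting that $E(L_1^2)\le4E(\ell_1(\delta)^2)$. The maximum in the lemma is $\max_D\{Z_R(h+\delta v)-Z_R(h)\}$. This equals $w(Z_R,\delta)$, because every pair of points at distance at most $\delta$ occurs in both orders. Hence, for every $R$,

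$$
E\,w(Z_R,\delta)\le4\rho\,\big[\pi k\,E(\ell_1(\delta)^2)\big]^{1/2}.
$$

Since $\nabla X_1$ is uniformly continuous, $\ell_1(\delta)\to0$ almost surely as $\delta\to0$. Also $\ell_1(\delta)\le3\|\nabla X_1\|_\infty$. Dominated convergence gives (A.2). $\square$

### Proof of Theorem 2

*Proof of Part 1.* Apply Part 1 of Theorem 1 to $S_r$ and to $\nabla^2S_r$. By (2.1) and (2.2), almost surely $B_n\to B$ and $J_n\to J$ uniformly. Since $B_n(h_n)\ge B_n(h_0)$, every limit point of $h_n$ maximizes $B$, so $h_n\to h_0$. For large $R$ the point $h_n$ is thus interior, and

$$
0=\nabla B_n(h_n)=\frac{\nabla\bar S^{(h_0)}}{\bar N}+A_n(h_n-h_0),\qquad
A_n=\int_0^1J_n\big(h_0+t(h_n-h_0)\big)\,dt\to J(h_0).
$$

The iid vectors $\nabla S_r^{(h_0)}$ have mean $E(N_1)\nabla B(h_0)=0$ by (2.2), and finite variance by (2.3). The CLT, Slutsky's theorem and $n/R\to E(N_1)$ give both limits.

*Proof of Part 2.* We already know that $J_n(h_n)\to J(h_0)$. For large $R$ we have $\nabla B_n(h_n)=0$, so $W_r(h_n)=\nabla S_r^{(h_n)}$. By A7, Part 1 of Theorem 1 applies to $\nabla S_r(\nabla S_r)^\top$. Together with $h_n\to h_0$, it gives $\tau_n^2(h_n)\to\tau^2(h_0)$ almost surely. $\square$

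### Proof of Theorem 3

By (2.2), the mean functions of $S_1$ and $T_1$ are $\mu_S(h)=E(N_1)P(f_h)$ and $\mu_T(h)=E(N_1)P(gf_h)$. In particular, $\mu_T=I_g\mu_S$.

1. Part 1 of Theorem 1 gives $\bar S\to\mu_S$ in case (a) and $\bar T\to\mu_T$ in case (b), uniformly and almost surely. Divide by $\bar N\to E(N_1)$.

2. By Theorem 1, $\mu_S$ and $\mu_T$ are continuous. Since $\mu_S$ is positive on the compact set $\mathcal H$, it is bounded away from $0$. Hence $I_g$ is continuous. Almost surely, $\bar S$ is eventually positive, and $1/\bar S\to1/\mu_S$ and $\bar T/\bar S\to I_g$ uniformly.

3. By (2.3), each $S_1^{(h)}$ is square integrable. Part 2 of Theorem 1 gives $Z_R^S:=R^{1/2}(\bar S-\mu_S)\xrightarrow{d}Z^S$ in $C(\mathcal H)$, with $Z^S$ Gaussian. It remains to restate this in terms of $\mathscr F$. Choose one index $h$ for each member of $\mathscr F$. Restriction to these indices is a continuous linear map from $C(\mathcal H)$ to the bounded functions on $\mathscr F$, and it carries $Z_R^S$ to the empirical process. That process therefore has a tight Gaussian limit.

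   For the path condition, let $\sigma(h,h')$ be the standard deviation of $S_1^{(h)}-S_1^{(h')}$, a continuous function on $\mathcal H^2$. Almost surely $Z^S(h)=Z^S(h')$ on a countable dense subset of $\{\sigma=0\}$, and hence on all of it. For each $\epsilon>0$, $\sigma$ is then bounded away from $0$ on the compact set $\{|Z^S(h)-Z^S(h')|\ge\epsilon\}$. This is uniform continuity for $\sigma$. Replacing $S$ by $T$ proves (b).

4. Apply Part 2 of Theorem 1 to $X_r=(S_r,T_r)$. It gives the joint convergence $(Z_R^S,Z_R^T)\xrightarrow{d}(Z^S,Z^T)$. It also shows that $\|S_1\|_\infty$ and $\|T_1\|_\infty$ are integrable, so the conclusions of step 2 hold. Since $\mu_T=I_g\mu_S$, we have, whenever $\bar S>0$,
   $$
   R^{1/2}(\hat I_g-I_g)=\frac{R^{1/2}(\bar T-I_g\bar S)}{\bar S}=\frac{Z_R^T-I_gZ_R^S}{\bar S}.
   $$
   By Slutsky's theorem, this converges in distribution in $C(\mathcal H)$ to $\mathbb I_g^*=(Z^T-I_gZ^S)/\mu_S$. The limit is Gaussian with mean $0$ and has the covariance function of $U/\mu_S$, which is (2.4). The second limit follows from $n/R\to E(N_1)$. $\square$

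### Verification of Remark 4

This section is needed only for regeneration times that do not come from a minorization. We replace (2.3) by two published facts about a single function $\phi$.

- Under A1, if $P(|\phi|^{2+\epsilon})<\infty$ for some $\epsilon>0$, then $m^{-1/2}\sum_{i=1}^m[\phi(\theta_i)-P(\phi)]$ has a centered normal limit as $m\to\infty$ (Chan and Geyer, 1994).
- If the tours are iid with $E(N_1)<\infty$ and this CLT holds, then the sum of $\phi-P(\phi)$ over a tour is square integrable (Glynn and Whitt, 2002).

Since $P(\nabla f_{h_0})=0$, these facts supply the variance needed in Theorem 2. Under the hypotheses of 3(a) and 3(b) of Theorem 3, respectively, they show that

$$
\tilde S_1^{(h)}=S_1^{(h)}-N_1P(f_h),\qquad \tilde T_1^{(h)}=T_1^{(h)}-N_1P(gf_h)
$$

are square integrable. If $E(N_1^2)<\infty$, then so are $S_1^{(h)}$ and $T_1^{(h)}$, and the proofs of Parts 3 and 4 are unchanged.

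Now let $E(N_1^2)=\infty$, and assume the hypotheses of Part 4. The gradient condition makes $S_1^{(h)}-S_1^{(h')}$ square integrable. Hence $N_1[P(f_h)-P(f_{h'})]$ is square integrable, which forces $P(f_h)$ to be constant in $h$. The same argument applies to $P(gf_h)$. Thus the centered tour sums $(\tilde S_r,\tilde T_r)$ have the same gradients as $(S_r,T_r)$, and Part 2 of Theorem 1 applies to them. By the mean value theorem, $\|S_1\|_\infty$ and $\|T_1\|_\infty$ are still integrable. Since $T_r-I_gS_r=\tilde T_r-I_g\tilde S_r$, step 4 goes through with $(\tilde S_r,\tilde T_r)$ in the numerator. $\square$

## References

Aronna, M. S., Machado, J. M. and Sierra Fonseca, O. (2026). Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics. arXiv:2611.21831.

Chan, K. S. and Geyer, C. J. (1994). Discussion of "Markov chains for exploring posterior distributions." *The Annals of Statistics* **22** 1747–1758.

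Doss, H. and Park, Y. (2018). An MCMC approach to empirical Bayes inference and Bayesian sensitivity analysis via empirical processes. *The Annals of Statistics* **46** 1630–1663. Theorem numbers refer to arXiv:1807.02191.

Glynn, P. W. and Whitt, W. (2002). Necessary conditions in limit theorems for cumulative processes. *Stochastic Processes and their Applications* **98** 199–209.

Hobert, J. P., Jones, G. L., Presnell, B. and Rosenthal, J. S. (2002). On the applicability of regenerative simulation in Markov chain Monte Carlo. *Biometrika* **89** 731–743.

Hoffmann-Jørgensen, J. and Pisier, G. (1976). The law of large numbers and the central limit theorem in Banach spaces. *The Annals of Probability* **4** 587–599.

Jain, N. C. and Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. *Journal of Functional Analysis* **19** 216–231.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *The Annals of Mathematical Statistics* **40** 633–643.

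Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Levental, S. (1988). Uniform limit theorems for Harris recurrent Markov chains. *Probability Theory and Related Fields* **80** 101–118.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* **4** 839–860.

Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. *Journal of the American Statistical Association* **90** 233–241.

Nishiyama, Y. (2026). From $L$-domination maximal inequalities to infinite-dimensional martingales, towards high-dimensional statistics. arXiv:2603.29739.

Nolan, D. and Pollard, D. (1987). U-processes: Rates of convergence. *The Annals of Statistics* **15** 780–799.

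Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57** 1027–1057.

Papaspiliopoulos, O., Stumpf-Fétizon, T. and Weare, J. (2026). Functional estimation of the marginal likelihood. arXiv:2602.07148.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Zinn, J. (1977). A note on the central limit theorem in Banach spaces. *The Annals of Probability* **5** 283–286.
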